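# Optimal reductions from ranking and other problems to classification

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the smallest regret ratio with which any learning problem with finitely many labels and actions can be reduced to binary classification. If the binary learner is called once, the ratio is an explicit sum over the edges of the loss polyhedron, and predicting deterministically costs at most a further factor of 2. If the learner may be called repeatedly, the ratio equals the weight of the questions needed merely to verify an optimal action. Among normalized ranking measures, only the AUC has one-round ratio 1. On $n$ items, NDCG has ratio $\Theta(n\log n)$ in one round and $\Theta(\log n)$ in many. For average precision, repeated calls lower the ratio from exponential to at most quadratic.

**Keywords** Reductions · Regret · Ranking · Classification

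## 1 Introduction

We study how well a learning problem can be solved by a learner that only knows binary classification. A reduction turns the training examples into binary examples, passes them to the learner, and builds a predictor from the classifiers it gets back. It has *regret ratio* $\rho$ if binary regret $r$ always implies regret at most $\rho r$ on the original problem. Regret is the loss in excess of the best achievable loss.

Balcan et al. (2008) proved that ranking, measured by the area under the ROC curve (AUC), has a deterministic reduction with ratio 2, whatever the number of items. Ailon and Mohri (2007) obtained ratio 1 with randomization. The question behind both papers is whether a new loss function calls for a new learning algorithm. They answer it for one loss, and Balcan et al. note with some surprise that their bound is linear while the known bound for regression has a square root.

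This paper answers the question for every finite loss, by identifying the best possible ratio and a reduction that attains or approaches it.

**Relation to reductions for particular losses** Reductions have mostly been designed one problem at a time (see Beygelzimer et al. 2016). Some, including the two above, form all binary examples in a single round. Others let the examples for later classifiers depend on earlier ones. The error-correcting tournaments of Beygelzimer et al. (2009) use this freedom to obtain ratio 5.5 for multiclass classification. Lower bounds have also been specific to a problem, such as multiclass classification (Beygelzimer et al. 2009) or learning from partial labels (Beygelzimer and Langford 2009). We treat both kinds of reduction and place no restriction on the binary questions they ask.

**Relation to breaking cycles** The difficulty in ranking from a pairwise classifier is that its answers may form cycles. In a general problem, each answer asserts a linear inequality about the conditional distribution of the label, and a cycle becomes a set of inequalities that contradict each other. We show that such contradictions never hurt a randomized reduction. With one round, the answers can be replaced by consistent ones, at no cost in expectation and at a factor of 2 deterministically. With many rounds, contradictions can be cancelled against each other, so that only a bounded number of rounds is wasted.

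**Results** Theorem 1 says that the best one-round ratio for a loss $\ell$ is

$$\operatorname{edge}(\ell)=\max_y\sum_{e\in E}|e(y)|,$$

where $E$ contains a longest edge in each edge direction of the polyhedron generated by the loss vectors. It also gives a deterministic reduction with ratio $2\operatorname{edge}(\ell)$. The AUC has $\operatorname{edge}(\ell)=1$, so the two known ratios are special cases.

Theorem 2 says that the best ratio over any number of rounds is a static quantity, $\operatorname{cert}(\ell)$. This is the ratio one would get if the classifier's answers were consistent and known in advance, so that the reduction only had to choose questions confirming its prediction. Finding a good action against an adversary therefore costs no more regret than verifying one. Section 7 extends this statement to every concave regret transform.

Section 6 evaluates the two quantities for ranking $n$ items with binary relevance.

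| Measure | One round | Any number of rounds |
|---|---|---|
| AUC | $1$ | $1$ |
| Normalized discounted cumulative gain (NDCG) | $\Theta(n\log n)$ | $\Theta(\log n)$ |
| Average precision | at least $2^{n-2}/n$ | at most $n(n+1)$ |

It also shows that a ranking measure with one-round ratio $\rho$ is pointwise at most $\rho$ times the AUC loss. Thus the guarantee of Balcan et al. cannot be extended to measures that put much more weight on the top of the list.

The results concern regret. The optimal reductions need not be computationally efficient, and the number of rounds in Theorem 2 depends on the loss.

## 2 Preliminaries

**Learning problems** Let $X$, $Y$ and $A$ be finite sets of instances, labels and actions. Action $a$ has a loss vector $\ell_a\in\mathbb R^Y$. Let $\mathcal P$ be the set of distributions on $Y$. For $p\in\mathcal P$, define

$$\operatorname{reg}(a,p)=\ell_a\cdot p-\min_{a'}\ell_{a'}\cdot p.$$

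A distribution $D$ on $X\times Y$ has conditional distributions $p_x\in\mathcal P$. The regret of a possibly randomized predictor $H$ is $r_\ell(H,D)=\mathbf E\operatorname{reg}(H(x),p_x)$. For a binary classifier $c$ under zero-one loss, we write $r(c,D)$. In ranking, $x$ is the whole unlabeled set to be ranked.

Inequalities between vectors are coordinatewise, and a vector is *positive* if all its coordinates are. We write $(t)_+=\max(t,0)$ and $(t)_-=\max(-t,0)$, and $\chi_y$ for the point mass at $y$.

**Reductions** In round $t$ of a *$T$-round reduction*, a randomized rule turns each example $(x,y)$ into a binary example $(\langle x,j\rangle,z)$. Here $z\in\{-1,+1\}$, and $j$ belongs to a finite set of *questions*. The rule may consult the earlier classifiers $c_1,\dots,c_{t-1}$, but has no other access to $D$. It induces a distribution $D_t$, for which the learner returns a classifier $c_t$. After round $T$, the reduction forms a predictor $H$ from the classifiers.

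The reduction has *ratio* $\rho$ if, for all $D$ and all $c_1,\dots,c_T$,

$$r_\ell(H,D)\le\rho\,\bar r,\qquad\text{where }\ \bar r=\frac1T\sum_{t=1}^T r(c_t,D_t).\tag{1}$$

It is *deterministic* if $H$ is. Classifiers trained side by side count as one round, since their index can be made part of $j$. Importance weights are expressed through the probability of choosing $j$.

**Questions as vectors** For a finite family $B$ of vectors in $\mathbb R^Y$, define its *weight* and its *regret at $p$* by

$$\|B\|=\max_y\sum_{b\in B}|b(y)|,\qquad R_B(p)=\sum_{b\in B}(b\cdot p)_-.$$

Think of $b$ as the statement "$b\cdot p\ge0$". Then $R_B(p)$ is the total amount by which the statements fail.

Fix a round and an instance $x$. Question $j$ has the vector $b_j(y)=\mathbf{Pr}[j,+1\mid y]-\mathbf{Pr}[j,-1\mid y]$, and the family $B=\{b_j\}$ has weight at most 1. The best answer to $j$ is the sign of $b_j\cdot p_x$, and the other answer costs an extra $|b_j\cdot p_x|$. Hence the regret of $c$ conditioned on $x$ is

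$$R_{B^c}(p_x),\qquad\text{where }\ B^c=\{c(x,j)\,b_j\}.\tag{2}$$

**Edges** The *loss polyhedron* is $K=\operatorname{conv}\{\ell_a\}+\mathbb R_{\ge0}^Y$. Its bounded faces are the sets on which $v\mapsto v\cdot p$ is minimized for some positive $p$. We assume that $K$ has more than one vertex, since otherwise one action is always optimal.

Group the bounded edges of $K$ into parallel classes and take a longest edge from each class. Let $E$ consist of the differences of their endpoints, with arbitrary signs, and set $\operatorname{edge}(\ell)=\|E\|$.

**Certificates** A family $B$ is a *certificate* for $a$ if $\operatorname{reg}(a,p)\le R_B(p)$ for all $p\in\mathcal P$. We have $R_B(p)=\max_{s\in[0,1]^B}\bigl(-\sum_b s_b\,b\cdot p\bigr)$. By the minimax theorem, $B$ is therefore a certificate for $a$ if and only if every action $a'$ has a representation

$$\ell_{a'}-\ell_a=\sum_{b\in B}s_b\,b+h,\qquad s\in[0,1]^B,\quad h\ge0.\tag{3}$$

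The same holds when $a$ is a mixture of actions.

A *belief* is a convex cone $C\subset\mathbb R^Y$ that contains all nonnegative vectors, and contains exactly one of $b$ and $-b$ for each $b\ne0$. It is a consistent way of answering every possible question, ties included. Define

$$\operatorname{cert}(\ell)=\sup_{\text{beliefs }C}\ \inf\{\|B\|:B\subset C\text{ is a certificate for some action}\}.$$

If $p_1,\dots,p_m$ span $\mathbb R^Y$, let $C(p_1,\dots,p_m)$ consist of $0$ and all $b$ for which the first nonzero number among $b\cdot p_1,\dots,b\cdot p_m$ is positive. This is a belief if $p_1$ is positive, or if all $p_i$ are distributions. Taking inner products with $p_1,p_2,\dots$ in turn gives the following property.

(L) If a sum of members of $C(p_1,\dots,p_m)$ is orthogonal to $p_1,\dots,p_k$, then so is each summand.

## 3 Comparing neighboring actions

This section gives the optimal one-round reduction. Its training part is ASK (Algorithm 1) with $B=E$ and $w=\operatorname{edge}(\ell)$. In ASK, question $b$ has the vector $b/w$ and the dummy question has the vector $0$. By (2), the regret of a classifier $c$ is $\mathbf E_x R_{B^c}(p_x)/w$.

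Call $q\in\mathbb R^Y$ *generic* if it is positive and $e\cdot q\ne0$ for all $e\in E$. The face of $K$ minimizing a generic $q$ has no edges, so it is a vertex. Let $a_q$ be an action with this loss vector. The deterministic test part, REPAIR (Algorithm 2), fits a generic $q$ to the classifier's answers and predicts $a_q$.

**Algorithm 1** ASK (example $(x,y)$, family $B$, bound $w\ge\|B\|$)

1. Choose each $b\in B$ with probability $|b(y)|/w$, and a dummy question $*$ with the remaining probability.
2. If $b$ was chosen, return $(\langle x,b\rangle,\operatorname{sign}b(y))$. Otherwise return $\langle x,*\rangle$ with a uniformly random label.

**Algorithm 2** REPAIR (instance $x$, classifier $c$)

1. Let $B=\{c(x,e)\,e:e\in E\}$.
2. Find $\theta\ge0$ minimizing $\sum_{b\in B}(1-b\cdot\theta)_+$.
3. Choose a generic $q$ so close to $\theta$ that $b\cdot q>0$ for every $b\in B$ with $b\cdot\theta\ge1$.
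4. Return $a_q$.

**Theorem 1** *For every loss $\ell$, the smallest ratio of a one-round reduction is $\operatorname{edge}(\ell)$. The deterministic reduction given by ASK and REPAIR has ratio at most $2\operatorname{edge}(\ell)$.*

*Proof* The lower bound is proved in Sect. 5. For the upper bounds, fix $x$ and let $B=E^c$. For generic $q$, let $E_q$ be $E$ with its signs chosen so that every member has a positive inner product with $q$. Lemma 1 below shows that $\operatorname{reg}(a_q,p_x)\le R_{E_q}(p_x)$.

By Lemma 2, the right side is at most $2R_B(p_x)$ for the $q$ chosen by REPAIR. It is at most $R_B(p_x)$ in expectation for a random $q$ whose distribution depends only on $B$. Finally, $\mathbf E_xR_B(p_x)=\operatorname{edge}(\ell)\,r(c,D_1)$. □

It remains to prove the two lemmas. The first deals with consistent answers.

**Lemma 1** *For every generic $q$, the family $E_q$ is a certificate for $a_q$.*

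*Proof* By continuity, it suffices to consider generic $p$ such that no point of the segment from $q$ to $p$ lies on two of the hyperplanes $e^\perp$, $e\in E$. Indeed, the positive $p$ that this excludes lie in finitely many proper subspaces.

Move along the segment, and let $v_0=\ell_{a_q},v_1,\dots,v_k$ be the successive optimal vertices. Where the vertex changes, all edges of the optimal face are parallel to a single member of $E$, so that face is an edge. Before the change, $v_{i-1}$ is better than $v_i$. Since $E$ contains a longest edge of each direction, $v_i-v_{i-1}=t_ib_i$ with $b_i\in E_q$ and $0<t_i\le1$. The segment crosses each hyperplane at most once, so the $b_i$ are distinct. Therefore

$$\operatorname{reg}(a_q,p)=(v_0-v_k)\cdot p=-\sum_i t_i\,b_i\cdot p\le R_{E_q}(p).\qquad\square$$

**Lemma 2** *Let $B$ be obtained from $E$ by changing signs arbitrarily.*

1. *The $q$ chosen by REPAIR satisfies $R_{E_q}(p)\le2R_B(p)$ for all $p\in\mathcal P$.*
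2. *Some distribution over generic $q$ satisfies $\mathbf E_qR_{E_q}(p)\le R_B(p)$ for all $p\in\mathcal P$.*

*Proof* Step 2 of REPAIR is a linear program whose value is bounded below, so $\theta$ exists. At a minimum over $\theta\ge0$, some subgradient is nonnegative. Thus there are $t_b\in[0,1]$, with $t_b=1$ whenever $b\cdot\theta<1$, such that $\sum_bt_b\,b\le0$. For every $p\in\mathcal P$ this gives

$$\sum_bt_b(b\cdot p)_+\le\sum_bt_b(b\cdot p)_-\le R_B(p).$$

If $b\in B$ has the opposite sign in $E_q$, then $b\cdot\theta<1$ and so $t_b=1$. Such a $b$ contributes $(b\cdot p)_+$ to $R_{E_q}(p)$, and these contributions total at most $R_B(p)$. The unchanged members also contribute at most $R_B(p)$. This proves the first part.

For the second, write $\Sigma B$ for the sum of the members of $B$. Then

$$2R_B(p)=\sum_{e\in E}|e\cdot p|-\Sigma B\cdot p.$$

For generic $p$ we have $\Sigma E_p\cdot p\ge\Sigma B\cdot p$. There are finitely many families $E_q$, so by continuity $\max_q(\Sigma E_q-\Sigma B)\cdot p\ge0$ for all $p\in\mathcal P$. The minimax theorem gives a distribution with $\mathbf E_q\Sigma E_q\ge\Sigma B$. Applying the displayed identity to $B$ and to $E_q$ completes the proof. □

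The constant 2 in Lemma 2 cannot be lowered, by the three-item example of Ailon and Mohri (2007).

## 4 An upper bound for many rounds

With many rounds, a reduction can guess the label distribution and ask only for a certificate of the corresponding action. The classifier may reject part of every certificate it is shown. We choose the guesses so that its objections cancel.

Fix $w>\operatorname{cert}(\ell)$, so that every belief contains a certificate of weight at most $w$. Each condition in the definition of a belief involves finitely many vectors. The beliefs therefore form a closed, hence compact, subset of the product space $\{0,1\}^{\mathbb R^Y}$. Containing a given finite family is an open condition. It follows that there is a finite list $\mathcal L$ of certificates of weight at most $w$ such that every belief contains one of them.

Apply this to the belief defined by $q\in\mathcal P$ followed by the point masses. We find that for every $q\in\mathcal P$, some $B\in\mathcal L$ has $b\cdot q\ge0$ for all $b\in B$.

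CANCEL (Algorithm 3) describes what happens at an instance $x$. Its state in round $t$ is a function of $x$ and $c_1,\dots,c_{t-1}$, so it can be recomputed on any training or test instance. Each past round $s$ has a balance $u_s\in[0,1]$, and is called *open* if $u_s>0$.

**Algorithm 3** CANCEL (instance $x$)

For $t=1,\dots,T$:

1. Choose $q_t\in\mathcal P$ with $g_s\cdot q_t>0$ for every open round $s$.
2. Choose $B_t\in\mathcal L$ with $b\cdot q_t\ge0$ for all $b\in B_t$. Let $a_t$ be an action it certifies.
3. Examples with instance $x$ are transformed by ASK with $B_t$ and $w$. The learner returns $c_t$.
4. Set $g_t=-\sum\{b\in B_t:c_t(x,b)=-1\}$ and $u_t=1$.
5. While some distribution $\alpha$ on the open rounds has $\sum_s\alpha_sg_s\le0$, subtract from $u$ the largest multiple of $\alpha$ that keeps $u\ge0$.

Return $a_t$ with probability proportional to $\lambda_t=1-u_t$, using the final balances.

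**Theorem 2** *For every loss $\ell$, the infimum of the ratios of all reductions, with any number of rounds, is $\operatorname{cert}(\ell)$.*

*Proof* The lower bound is proved in Sect. 5. Let $N=\sum_{B\in\mathcal L}2^{|B|}$, which bounds the number of possible vectors $g_t$. We show that CANCEL has ratio at most $wT/(T-N)$ for $T>N$.

Each pass of step 5 closes a round, so the loop ends. Afterwards no convex combination of the open $g_s$ is $\le0$. By the minimax theorem, step 1 can then be carried out in the next round.

Step 2 implies $g_t\cdot q_t\le0$. Hence $g_t$ differs from the vector of every round that is open when round $t$ starts. Closed rounds never reopen, so the open rounds always have distinct vectors, and there are at most $N$ of them. Together with step 5, this gives

$$\sum_t\lambda_t\ge T-N,\qquad\sum_t\lambda_tg_t\le0.$$

Since $(b\cdot p)_-=(b\cdot p)_+-b\cdot p$, we have $R_{B_t}(p)=R_{B_t^{c_t}}(p)+g_t\cdot p$. Thus for all $p\in\mathcal P$,

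$$\frac{\sum_t\lambda_tR_{B_t}(p)}{\sum_t\lambda_t}\le\frac1{T-N}\sum_tR_{B_t^{c_t}}(p).\tag{4}$$

As $B_t$ certifies $a_t$, the left side bounds the expected regret of the prediction. Put $p=p_x$ and average over $x$. The right side becomes $wT\bar r/(T-N)$. Finally, let $T\to\infty$ and $w\to\operatorname{cert}(\ell)$. □

If an additive error is acceptable, few rounds are needed. Choose $q_t$ by exponential weights on $Y$, with gain vectors $g_t\in[-w,w]^Y$. The standard bound (Cesa-Bianchi and Lugosi 2006, Theorem 2.2) is $\sum_tg_t\cdot(p-q_t)\le w\sqrt{2T\ln|Y|}$ for all $p\in\mathcal P$. Predicting $a_t$ for a uniformly random $t$ then has regret at most $w\bar r+w\sqrt{2\ln|Y|/T}$.

The next theorem bounds $\operatorname{cert}(\ell)$ however many edges $K$ has, and removes the randomization. Let $V$ be the span of the differences $\ell_a-\ell_{a'}$. Let $d=\dim V$ and $\Delta=\max_{a,a'}\|\ell_a-\ell_{a'}\|_\infty$.

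**Theorem 3** *For every loss, $\operatorname{cert}(\ell)\le2d\Delta$. For every $\varepsilon>0$, some deterministic reduction has ratio at most $\operatorname{cert}(\ell)+2\Delta\lceil\log_2(d+1)\rceil+\varepsilon$.*

*Proof* By the theorem of John (1948), $V$ has a Euclidean norm with $\|v\|_\infty\le|v|\le\sqrt d\,\|v\|_\infty$. Let $C$ be a belief. The convex cone $C\cap V$ is not all of $V$, so it lies in a closed half-space, and it then contains the corresponding open half-space. Repeating this argument in the boundary gives an orthonormal basis $z_1,\dots,z_d$ of $V$ such that a nonzero $v\in V$ is in $C$ exactly when its first nonzero coordinate is positive.

Since $C$ orders the loss vectors linearly, some $a$ has $\ell_{a'}-\ell_a\in C$ for all $a'$. For small $\eta>0$, put $M=\sqrt d\,\Delta/(1-\eta)$ and

$$B=\{Mz_k:1\le k\le d\}\cup\{M(\eta z_{k-1}-z_k):2\le k\le d\}\subset C.$$

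Consider a nonzero difference $\ell_{a'}-\ell_a=\sum_kv_kz_k$. Starting from $t_{d+1}=0$ and working downwards, define

$$s_k=(v_k-\eta t_{k+1})_+,\qquad t_k=(v_k-\eta t_{k+1})_-.$$

By induction these numbers lie in $[0,M]$. The first nonzero $v_k$ is positive, so for small $\eta$ the corresponding $t_k$ and all earlier ones vanish. In particular $t_1=0$, and the $s_k/M$ and $t_k/M$ give a representation (3). One $\eta$ serves all $a'$, so $B$ certifies $a$.

The functional $v\mapsto v(y)$ has Euclidean norm at most 1, which gives $\sum_k|z_k(y)|\le\sqrt d$. Hence $\|B\|\le(2+\eta)M\sqrt d$, and this tends to $2d\Delta$ as $\eta\to0$.

For the second claim, run CANCEL. By Carathéodory's theorem, its mixture at $x$ can be replaced by a mixture of at most $d+1$ actions with the same loss vector. Split the support into two halves, with conditional mean loss vectors $v$ and $v'$. Run ASK with $\{v'-v\}$ and bound $\Delta$ for $T'=\lceil2\Delta(T-N)/w\rceil$ rounds, and keep the half that a majority of the answers prefer.

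The expected loss can rise only if the kept half is the worse one. It then rises by at most $|(v'-v)\cdot p_x|$, and at least $T'/2$ of the answers each have conditional regret $|(v'-v)\cdot p_x|/\Delta$. So the rise is at most $w/(T-N)$ times the total conditional regret of these rounds, which is the same coefficient as in (4).

After $J=\lceil\log_2(d+1)\rceil$ halvings one action remains. The ratio is at most $w(T+JT')/(T-N)$, which tends to $w+2\Delta J$. □

## 5 Lower bounds

Both lower bounds use a single instance and classifiers that answer according to a belief.

**Lemma 3** *If a reduction has ratio $\rho$, then every belief $C$ contains a certificate $B$ with $\|B\|\le\rho$. If the reduction has one round, $B$ can be taken to be the same for all $C$, up to the signs of its members.*

*Proof* Fix $x$. In each round, let the classifier answer $+1$ exactly on the questions whose vectors lie in $C$. This determines the questions of all rounds and the final mixture $\bar a$ of actions, without reference to $D$.

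Let $B$ consist of the signed question vectors of all rounds, multiplied by $\rho/T$. Then $B\subset C$ and $\|B\|\le\rho$. Applying (1) and (2) to the distributions concentrated on $x$ shows that $B$ certifies $\bar a$.

By (3), $\ell_a-\ell_{\bar a}\in C$ for every action $a$. These differences average to zero under $\bar a$, and nonzero members of $C$ cannot sum to zero. So every $a$ in the support of $\bar a$ has $\ell_a=\ell_{\bar a}$, and $B$ certifies it. When $T=1$, the questions do not depend on $C$. □

Lemma 3 gives $\rho\ge\operatorname{cert}(\ell)$, which completes the proof of Theorem 2. The argument is unchanged if the rounds in (1) are averaged with any other fixed weights.

*Proof of the lower bound in Theorem 1* Let $e=v-u\in E$, where $[u,v]$ is an edge of $K$. Choose a positive $p_1$ whose optimal face is this edge, and extend it to a basis $p_1,\dots,p_{m-1}$ of $e^\perp$. Apply Lemma 3 to $C=C(p_1,\dots,p_{m-1},e)$, obtaining a certificate $B$ for an action $a$.

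By (3), $\ell_{a'}-\ell_a\in C$ for all $a'$. Thus $a$ is optimal for $p_1$, so $\ell_a\in[u,v]$. The condition $u-\ell_a\in C$ then forces $\ell_a=u$. Now (3) gives $e=\sum_bs_bb+h$. By (L), every summand is a multiple of $e$. Also $h=0$, since $h\ge0$ and $h\cdot p_1=0$. Consequently

$$\sum_{b\in B:\ b\parallel e}|b(y)|\ge|e(y)|\qquad\text{for all }y.$$

Up to signs, $B$ does not depend on $e$, and no nonzero vector is parallel to two members of $E$. Summing over $e$ gives $\rho\ge\|B\|\ge\|E\|$. □

The proof also shows that a one-round reduction with any finite ratio must ask about every edge direction.

*Example 1* In $k$-class classification, $E$ consists of the vectors $\chi_i-\chi_j$ with $i<j$. The best one-round ratio is therefore exactly $k-1$, and the use of several rounds in error-correcting tournaments cannot be avoided. A belief orders the classes, say as $1,\dots,k$. It then contains the family $\{\chi_i-\chi_{i+1}\}$, which certifies class 1 and has weight at most 2.

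## 6 Ranking measures

Let $n\ge3$. A label is a nonempty proper subset $y$ of $\{1,\dots,n\}$, the relevant items, which we identify with its indicator vector. An action is an ordering $\pi$, and $\pi(i)$ is the position of item $i$.

A *ranking measure* is a loss with three properties. It depends only on the set of positions held by relevant items. It is zero when these items come first. It strictly decreases when a relevant item is swapped with an irrelevant item just above it. Let $\sigma_k$ be the largest such decrease over labels of size $k$.

A measure is *positional* if, for some $\gamma_1>\dots>\gamma_n$ and positive $Z_1,\dots,Z_{n-1}$,

$$\ell_\pi(y)=\frac1{Z_{|y|}}\Bigl(\sum_{s\le|y|}\gamma_s-\sum_{i\in y}\gamma_{\pi(i)}\Bigr).$$

For such a measure, write $f_i(y)=y_i/Z_{|y|}$ and $\omega_s=\gamma_s-\gamma_{s+1}$. The AUC loss has $\gamma_s=-s$ and $Z_k=k(n-k)$. The NDCG loss has $\gamma_s=1/\log_2(s+1)$ and $Z_k=\sum_{s\le k}\gamma_s$. The average precision loss is not positional:

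$$\ell_\pi(y)=1-\frac1{|y|}\sum_{i\le j}\frac{y_iy_j}{\max(\pi(i),\pi(j))}.\tag{5}$$

**Theorem 4** *Every ranking measure has $\operatorname{edge}(\ell)\ge\max_kk(n-k)\sigma_k$, with equality if it is positional. A measure with one-round ratio $\rho$ is pointwise at most $\rho$ times the AUC loss. Among measures whose worst ordering has loss 1 for every label, only the AUC has one-round ratio 1.*

*Proof* Let $\pi$ and $\pi'$ differ by a swap of adjacent items $i$ and $j$. Under the uniform distribution on their $n-2$ common nonempty proper prefixes, they are the only orderings with loss zero. Under the uniform distribution on $Y$, all orderings tie. Mixing in a little of the latter shows that $[\ell_\pi,\ell_{\pi'}]$ is an edge of $K$. In particular, every ordering gives a vertex.

The vector of this edge is supported exactly on the labels with $y_i\ne y_j$, so different pairs give different directions. Fix $y$ of size $k$. For each of its $k(n-k)$ mixed pairs, some ordering makes the swap of that pair change the loss by $\sigma_k$. This proves the inequality.

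For a positional measure, the optimal orderings for $p$ are those that sort the numbers $f_i\cdot p$. There are exactly two of them only when they differ by an adjacent swap. So $E$ consists of the vectors $(\max_s\omega_s)(f_i-f_j)$, and equality holds.

An ordering with $I$ misordered mixed pairs is $I$ swaps away from a perfect arrangement. Its loss is thus at most $I\sigma_k\le\rho I/(k(n-k))$. It is also $k(n-k)-I$ swaps away from the worst arrangement. If that has loss 1 and $\rho=1$, the loss is at least $I/(k(n-k))$ as well. □

For the AUC, $\sum_{e\in E}|e(y)|=1$ for every $y$, and ASK draws a uniformly random mixed pair. The binary problem of Balcan et al. (2008) is therefore optimal among all one-round reductions. More rounds do not help: every ordering has regret 1 at some $\chi_y$, while $R_B(\chi_y)\le\|B\|$.

**Theorem 5** *For NDCG, $\operatorname{edge}(\ell)=\Theta(n\log n)$ and*

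$$\bigl(\tfrac12-o(1)\bigr)\log_2n\le\operatorname{cert}(\ell)\le2\log_2n.$$

*The upper bound uses only pairwise questions. For average precision, $\operatorname{edge}(\ell)\ge2^{n-2}/n$ and $\operatorname{cert}(\ell)\le n(n+1)$.*

*Proof* For NDCG we have $Z_k=(1+o(1))k/\log_2k$, so the first claim follows from Theorem 4.

*Upper bound for NDCG.* Given a belief $C$, number the items so that $f_i-f_j\in C$ for $i<j$. Let $B=\{\omega_{j-i}(f_i-f_j):i<j\}$. The coefficients involving any one item total at most $2\sum_s\omega_s\le2$. Thus $\|B\|\le\max_{k<n}2k/Z_k\le2\log_2n$.

We claim that $B$ certifies the ordering $1,\dots,n$. Put $\mu_i=f_i\cdot p$, and let $\mu_{(1)}\ge\dots\ge\mu_{(n)}$ be these numbers sorted. The claim is that

$$\sum_s\gamma_s(\mu_{(s)}-\mu_s)\le\sum_{i<j}\omega_{j-i}(\mu_j-\mu_i)_+.$$

Both sides are integrals over the level sets of $\mu$, so we may assume that $\mu$ is the indicator of a set $W$. If the $m$th member of $W$ is $j$, it contributes $\gamma_m-\gamma_j=\omega_m+\dots+\omega_{j-1}$ to the left side. It is preceded by $j-m$ nonmembers, so it contributes $j-m$ distinct terms among $\omega_1,\dots,\omega_{j-1}$ to the right side. Since $\gamma$ is convex, $\omega$ is decreasing, and the claim follows.

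*Lower bound for NDCG.* The vectors $v_i=f_1-f_i$, for $2\le i\le n$, are linearly independent. Let $V_i$ be the span of $v_2,\dots,v_i$, and choose $q_i$ with $q_i\cdot v_j=\mathbf 1(i=j)$. Define a belief $C$ by listing a basis of $V_n^\perp$ that starts with the uniform distribution, followed by $q_n,\dots,q_2$. Then $f_i-f_j\in C$ for $i<j$. By (3), a certificate $B\subset C$ can only certify the ordering $1,\dots,n$.

Exchanging items 1 and $i$ changes the loss vector by $(1-\gamma_i)v_i$. By (L), all summands in its representation (3) lie in $V_i$, and $h=0$. Taking the inner product with $q_i$ gives

$$\sum_{b\in B\cap(V_i\setminus V_{i-1})}|q_i\cdot b|\ge1-\gamma_i.$$

For such a $b$, the quantity $Z_{|y|}b(y)$ is a linear form in $y$. It has coefficient $-q_i\cdot b$ on $y_i$ and vanishes on the empty and full sets. On a uniformly random subset $y$, its mean absolute value is at least $|q_i\cdot b|/2$. Summing over $b$ and $i$ gives $Z_n\|B\|\ge(n-Z_n)/2$, as required.

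*Average precision.* Swapping adjacent items $i$ and $j$ that are preceded by the set $S$ gives, up to sign, the edge vector

$$e_S(y)=\frac{(y_i-y_j)(1+|y\cap S|)}{|y|\,(|S|+1)(|S|+2)}.\tag{6}$$

The ratio $e_S(\{i,k\})/e_S(\{i\})$ reveals whether $k\in S$, so distinct sets give distinct directions. Fix $i$. The $(n-1)2^{n-2}$ choices of $j$ and $S$ each contribute at least $1/(n(n-1))$ at $y=\{i\}$, which proves the lower bound. By (5), $d\le n(n+1)/2$ and $\Delta\le1$, so Theorem 3 gives the upper bound. □

By Theorem 3, the orders of growth in Theorem 5 are also attained deterministically.

## 7 Generalization to nonlinear transforms

Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing and concave. A reduction has *transform* $\psi$ if (1) holds with $\psi(\bar r)$ in place of $\rho\bar r$. This covers square-root bounds and bounds with an additive term. A *$\psi$-certificate* is a family $B$ with $\|B\|\le1$ such that some mixture $a$ of actions has $\operatorname{reg}(a,p)\le\psi(R_B(p))$ for all $p\in\mathcal P$.

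**Theorem 6** *If some reduction has transform $\psi$, then every belief contains a $\psi$-certificate. Conversely, if every belief contains one, then for each $\varepsilon>0$ some reduction has transform $r\mapsto\psi((1+\varepsilon)r)$.*

*Proof* For the first statement, use the family constructed in Lemma 3, scaled by $1/T$ instead of $\rho/T$. For the second, compactness gives a finite list $\mathcal L$ of $\psi$-certificates, and we run CANCEL with $w=1$. By concavity, the regret at $x$ is at most $\psi$ of the left side of (4). Applying (4), and then concavity over $x$, bounds the regret by $\psi(T\bar r/(T-N))$. □

Allowing a nonlinear transform does not remove the exponential lower bound for average precision unless one gives up as much as a square root.

**Theorem 7** *If a one-round reduction for average precision has transform $r\mapsto Mr^\alpha$, where $1/2<\alpha\le1$, then $M\ge2^{(2\alpha-1)n}/(128n^7)$.*

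*Proof* Fix an instance $x$, with question vectors $b_j$. Choose $S\subseteq\{3,\dots,n\}$ uniformly at random. Let $\pi$ list $S$, then items 1 and 2, then the rest, and let $\pi'$ swap 1 and 2. Let $q_S$ be uniform on their common nonempty proper prefixes. Every other ordering has loss at least $n^{-2}$ on one of these prefixes, and hence at least $n^{-3}$ under $q_S$.

Let $\nu$ be uniform on the labels $\{1\},\{2\},\{1,k\},\{2,k\}$, for $k\ge3$. Define

$$u=\chi_{\{1\}}-\chi_{\{2\}},\qquad v_k=\chi_{\{1,k\}}-\chi_{\{2,k\}}-\tfrac12\bigl(1+\mathbf 1(k\in S)\bigr)u.$$

Set $\kappa=1/(4n^3)$, $\eta=1/(8n^5)$ and $\tau=\eta2^{-n}$. Draw $s_3,\dots,s_n$ independently and uniformly from $[-\eta,\eta]$, and put

$$p=(1-\kappa)q_S+\kappa\nu+\sum_ks_kv_k,\qquad p^\pm=p\pm\tau u.$$

Each of $p^\pm$ is $(1-\kappa)q_S$ plus a nonnegative vector of mass $\kappa$. Under both, every ordering other than $\pi,\pi'$ has regret at least $n^{-3}/2$. By (6), $e_S\cdot p=0$ and $|e_S\cdot u|\ge2/n^2$. Thus every mixture of orderings has regret at least $\tau/n^2$ under one of $p^\pm$.

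Let the classifier answer optimally for $p$. Its regret under either of $p^\pm$ is at most

$$\sum_j\tau\,|b_j\cdot u|\ \mathbf 1\bigl(|b_j\cdot p|\le\tau|b_j\cdot u|\bigr).\tag{7}$$

Fix $j$ with $b_j\cdot u\ne0$. The two possible values of $b_j\cdot v_k$ differ by $|b_j\cdot u|/2$. So, except with probability at most $2^{2-n}$ over $S$, some $k$ has $|b_j\cdot v_k|\ge|b_j\cdot u|/4$. In that case the indicator in (7) equals 1 with probability at most $4\tau/\eta=2^{2-n}$ over $s_k$.

Since $\sum_j|b_j\cdot u|\le2$, some outcome makes (7) at most $16\tau2^{-n}$. Therefore $\tau/n^2\le M(16\tau2^{-n})^\alpha$, which gives $M\ge\eta\,2^{(2\alpha-1)n}/(16n^2)$. □

## 8 Relation to surrogate regret bounds and other work

Frongillo and Waggoner (2021) proved that every consistent polyhedral surrogate satisfies a linear regret bound, with a constant depending on the surrogate and its link. Pu et al. (2026) study how regret transfers between given ranking metrics. In those works both problems are fixed in advance. Here the binary problems and the prediction rule are optimized, and the constant is exact.

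The low-rank expansion (5) was used by Ramaswamy et al. (2013) to build a calibrated least-squares surrogate for average precision. Theorems 3 and 5 show that low rank also yields a polynomial regret ratio to classification, but that one round may not suffice. The pair weights $\omega_{j-i}$ in Theorem 5 appear in the LambdaLoss objective of Wang et al. (2018). Theorem 5 shows that they are optimal for a reduction up to a constant factor, even among reductions that ask non-pairwise questions.

The geometry behind Theorem 1 has two precedents. Lemma 1 and the matching lower bound are a form of the edge-length criterion for one polytope to be a Minkowski summand of another (Shephard 1963). The first part of Lemma 2 is a form of the theorem of Artstein-Avidan et al. (2024) that every point of a zonotope is the midpoint of a vertex and another point of the zonotope. For directed graphs, the linear program in REPAIR is essentially the one used by Gupte et al. (2011) to find hierarchies.

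In Theorem 2, beliefs are the orders induced by lexicographic probabilities (Blume et al. 1991). Choosing guesses so that the objections average out is the idea of approachability (Blackwell 1956). The cancellation step replaces its approximate guarantee with an exact one, which a purely multiplicative bound requires.

Two questions remain open. The proof of Theorem 2 gives no useful bound on the number of rounds needed to approach $\operatorname{cert}(\ell)$ without additive error. We also do not know whether determinism costs only a constant factor with many rounds, as it does with one.
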